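# Dual Search in Integer Programming Succeeds at Every Degree p ≥ 2: Polynomial Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-th power Lagrangian method of Li and Sun makes dual search succeed on a finite integer program once the exponent passes a threshold. For integer data of size $R$, the exponent may have to be of order $R$. We show that the threshold disappears when relaxations may be general polynomials in the objective and the $m$ constraint functions. Let the data be positive, scaled to unit gaps, and bounded by a known $R$. An equivalent problem with a rational surrogate constraint then has an optimal primal-dual pair whenever it is feasible. A search within $[0,1]$ finds an optimum with $O(\ln R)$ polynomial relaxations of degree $O(m\ln R\ln(mR))$. For fixed $m$ and every degree $p\ge2$, an adaptive search succeeds with $O((\ln R/p)^{m+1}+\ln R)$ relaxations. Every deterministic method that sees the problem only through relaxations of degree $p$ needs $\Omega((\ln R/p)^{m+1})$ of them, so the count is optimal for $p\le(\ln R)^{m/(m+1)}$. The lower bound follows from a volume inequality for sign patterns of real polynomials.

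**Key words:** Integer programming, Dual search, Lagrangian method, Newton polytope

## 1. Introduction

We study the primal problem

$$(P)\qquad \min\{f(x)\mid g_i(x)\le b_i,\ i=1,\dots,m;\ x\in X\},$$

where $m\ge1$, the set $X\subset\mathbb Z^n$ is finite and nonempty, and $f,g_1,\dots,g_m$ are positive on $X$. We write $F$ for the feasible set, $g=(g_1,\dots,g_m)$, and $v(\cdot)$ for the optimal value of a problem. The following normalization is in force throughout.

ASSUMPTION 1. *A number $R\ge2$ is known such that $b_i\le R-1$ for all $i$ and $f\le R$ on $F$. Every $x\in X\setminus F$ has $g_i(x)\ge b_i+1$ for some $i$. Every nonoptimal $x\in F$ has $f(x)\ge v(P)+1$.*

For integer data, $R$ is simply a bound on the data. Real data satisfy these conditions for some $R$ after multiplication by a large constant, because $X$ is finite. We put $L=\ln R$.

The Lagrangian relaxation minimizes $f(x)+\sum_i\lambda_i[g_i(x)-b_i]$ over $X$, and the dual problem maximizes this minimum over $\lambda\ge0$. An *optimal primal-dual pair* consists of a dual optimum $\hat\lambda$ and a solution of $(P)$ that also solves the relaxation at $\hat\lambda$. Such a pair need not exist.

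Li and Sun (2000) restored it by aggregating the constraints with a $t$-norm and replacing $f$ by $f^p$. Their Theorems 3.2 and 4.1 show that, for large $t$ and $p$, the new problem has an optimal primal-dual pair and a search within $[0,1]$ solves $(P)$ in finitely many steps. For integer data with common right-hand side $b$, their thresholds are at least $b\ln m$ for $t$ and $(\max_Xf)\ln(\max_X\|g\|_t^t)$ for $p$. The related formulations of Li and White (2000) and Li and Sun (2006) also require the exponent to pass a threshold.

Other success guarantees use nonpolynomial Lagrangians (Sun and Li (2000)) or augmented Lagrangians (Feizollahi et al. (2017), Bhardwaj et al. (2022)). The latter can solve $(P)$ with a single subproblem, but for inequalities they use slack variables or terms such as $\max\{0,g_i-b_i\}$. Our subject is relaxations that keep the set $X$ and are polynomial in $(f,g)$.

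Powers cannot avoid large exponents. For an integer $R\ge4$, consider

$$\min\{x_1\mid x_2\le R-1;\ x\in X\},\qquad X=\{(1,R),(R,1),(R,R),(R-1,R-1)\}.\tag{1.1}$$

The optimum is $x^*=(R-1,R-1)$. If $1\le p\le R/3$, then $(1-1/R)^p\ge2/3$, and so $2(R-1)^p>R^p+1$. Hence, for $p,t\in[1,R/3]$ and $\mu\ge0$, the value of $x_1^p+\mu x_2^t$ at $x^*$ exceeds its average over $(1,R)$ and $(R,1)$. No multiplier generates $x^*$ unless an exponent is exponentially large in the encoding length of the data. Also, $x^*$ is interior to the convex hull of $X$, so it minimizes no nonconstant linear function.

This paper strengthens the success guarantee in two ways. The first keeps its form. We obtain an optimal primal-dual pair for a fixed equivalent problem with a rational constraint, and a search within $[0,1]$ over combinations of two fixed polynomials. Their degree is $O(m\ln R\ln(mR))$, and the search takes $O(\ln R)$ steps.

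The second, which is our main result, removes the threshold altogether. A *dual search of degree $p$* is a deterministic algorithm that is given $m$, $b$ and $R$ and learns about $(P)$ only through relaxations

$$\min_{x\in X}Q(f(x),g(x)),\qquad \deg Q\le p.\tag{1.2}$$

It chooses the real polynomials $Q$ adaptively, and for each it receives a minimizer $x$ together with $f(x)$ and $g(x)$. Let $N(m,p,R)$ be the least number of relaxations with which such an algorithm solves every problem satisfying Assumption 1. We prove that, for every integer $p\ge2$,

$$c_m\Big(1+\frac Lp\Big)^{m+1}\le N(m,p,R)\le C_m\Big[\Big(1+\frac Lp\Big)^{m+1}+L\Big],\tag{1.3}$$

with positive constants depending only on $m$. The two sides have the same order for $p\le L^{m/(m+1)}$. For deciding whether a given feasible point is optimal, the exact order is $(1+L/p)^{m+1}$ for all $p\ge2$.

The upper bounds adapt tools from other fields: the rational functions of Newman (1964), their use for conjunctions by Beigel et al. (1995), the ellipsoid coverings of Eisenbrand et al. (2011), and the extremum search of Gao et al. (1993). The closest earlier lower bounds that we know are the following two. Sherstov (2013) showed that one polynomial representing the conjunction of two majorities needs logarithmic degree. Eisenbrand et al. (2011) bounded the number of axis-parallel ellipsoids needed to cover a cube. To treat arbitrarily many polynomials of arbitrary degree, we prove a volume inequality in every dimension $k\ge2$. Its planar case follows from Passare and Rullgård (2004).

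Section 2 constructs the surrogate constraints. Section 3 gives the primal-dual pair and the one-dimensional search. Sections 4 and 5 prove the two sides of (1.3). Section 6 contains two applications, and Section 7 lists what remains open.

## 2. Equivalent surrogate constraint formulation of low degree

Define the slacks $s_i(x)=b_i+1-g_i(x)$. By Assumption 1, all slacks of a feasible point lie in $[1,R]$, and some slack of an infeasible point is nonpositive. For positive integers $q$ and $r$, let $a_j=2\cdot4^j$ and

$$B(s)=\prod_{j=0}^{q-1}(a_j^2+s^2)^r,\qquad \rho(s)=\frac1{B(s)}\prod_{j=0}^{q-1}(a_j-s)^{2r}.\tag{2.1}$$

This is a variant of Newman's function with a positive denominator.

LEMMA 2.1. *The function $\rho$ is nonnegative, $\rho(s)\ge1$ for $s\le0$, and $\rho(s)\le5^{-r}$ for $1\le s\le4^q$.*

*Proof.* For $a>0$, the quotient $(a-s)^2/(a^2+s^2)=1-2as/(a^2+s^2)$ is at least $1$ for $s\le0$ and lies in $[0,1]$ for $s\ge0$. It is at most $1/5$ for $a/2\le s\le2a$. The intervals $[a_j/2,2a_j]$ cover $[1,4^q]$. □

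THEOREM 2.1. *Let $\varepsilon=1/(2R+2)$ and $q=\lceil\log_4R\rceil$, and let $r$ be the least integer with $m5^{-r}<\varepsilon$. Put $G(x)=\sum_{i=1}^m\rho(s_i(x))$. Then $0\le G<\varepsilon$ on $F$ and $G\ge1$ on $X\setminus F$. In particular, $(P)$ is equivalent to*

$$(S)\qquad\min\{f(x)\mid G(x)\le\varepsilon;\ x\in X\}.$$

*Proof.* By Lemma 2.1, all terms of $G$ are nonnegative. At a feasible point each is at most $5^{-r}$, and at an infeasible point one is at least $1$. □

When the degree is prescribed, we treat a shorter range of slacks at a time. From now on let $k=m+1$, and let $r_0$ be the least integer with $5^{r_0}>k$.

LEMMA 2.2. *Let $p\ge2$ and $q\ge1$ be integers with $q=1$ or $2kr_0q\le p$. There is a family $\mathcal Q$ of at most $(2k)^k$ polynomials of degree at most $p$ in $y=(y_0,\dots,y_m)$ such that*

(i) *if $Q\in\mathcal Q$ and $Q(y)<0$, then all $y_i$ are positive;*

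(ii) *for each $y\in[1,4^q]^k$, some $Q\in\mathcal Q$ has $Q(y)<0$.*

*If $2kr_0q\le p$, one polynomial is enough.*

*Proof.* If $2kr_0q\le p$, use (2.1) with $r=r_0$ and take

$$Q(y)=\Big(\sum_{i=0}^m\rho(y_i)-1\Big)\prod_{i=0}^mB(y_i).$$

Its degree is at most $2kr_0q$, and Lemma 2.1 gives (i) and (ii).

Otherwise $q=1$. Let $\theta=1+1/k$ and take the quadratics

$$Q_j(y)=\sum_{i=0}^m(1-\theta^{-j_i}y_i)^2-1,\qquad j\in\{0,\dots,2k-1\}^k.$$

Property (i) is clear. Since $\theta^{2k}\ge4$, each $y\in[1,4]^k$ has a $j$ with $\theta^{-j_i}y_i\in[1,\theta]$ for all $i$. Then $Q_j(y)\le1/k-1<0$. □

## 3. Optimal primal-dual pair and one-dimensional search

In this section $\varepsilon,q,r,G$ are as in Theorem 2.1. The dual function of $(S)$ is

$$d(\mu)=\min_{x\in X}\{f(x)+\mu[G(x)-\varepsilon]\},\qquad\mu\ge0.\tag{3.1}$$

An exact penalty argument shows that the objective needs no transformation.

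THEOREM 3.1. *Let $F\ne\emptyset$. Then $d$ has a maximizer. For every maximizer $\mu^*$, the minimum in (3.1) is attained at some $\hat x\in F$, and every such $\hat x$ solves $(P)$. Thus $\{\hat x,\mu^*\}$ is an optimal primal-dual pair of $(S)$. The duality gap is less than $1/2$.*

*Proof.* The function $d$ is the minimum of finitely many affine functions. Their slopes are negative for $x\in F$ and at least $1-\varepsilon$ for $x\notin F$. So $d(\mu)\to-\infty$, and a maximizer $\mu^*$ exists. The right derivative at $\mu^*$ is nonpositive, so some minimizer in (3.1) is feasible.

If $\mu^*>0$, the left derivative is nonnegative, so some minimizer is infeasible. Weak duality then gives $R\ge v(P)\ge d(\mu^*)>\mu^*(1-\varepsilon)$. Hence $\mu^*\varepsilon<1/2$, which also holds if $\mu^*=0$. For every feasible minimizer $\hat x$,

$$v(P)\ge d(\mu^*)\ge f(\hat x)-\mu^*\varepsilon>f(\hat x)-1/2.$$

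By Assumption 1, $\hat x$ is optimal, and the bound on the gap follows. □

We now clear denominators, as in the fractional programming method of Dinkelbach (1967). Let

$$H=f+(R+1)G,\qquad D=\prod_{i=1}^mB(s_i),\qquad\Phi=DH,\qquad\Psi=D(H-R-1).$$

Both $\Phi$ and $\Psi$ are polynomials in $(f,g)$ of degree at most $2mqr+1=O(m\ln R\ln(mR))$. Their coefficients depend only on $m$, $b$ and $R$. For $w\in[0,1]$, consider

$$(A_w)\qquad\min_{x\in X}\ (1-w)\Phi(x)+w\Psi(x).$$

THEOREM 3.2. *Problem $(P)$ is feasible if and only if $v(A_1)<0$. In that case, bisection on the sign of $v(A_w)$ finds an optimal solution of $(P)$ after at most $1+\lceil\log_2(2R+2)\rceil$ problems $(A_w)$.*

*Proof.* The objective of $(A_w)$ is $D[H-(R+1)w]$, and $D>0$. So $v(A_w)<0$ exactly when $\min_XH<(R+1)w$. By Theorem 2.1, $f\le H<f+1/2$ on $F$ and $H>R+1$ on $X\setminus F$. This proves the first claim, and it shows that $v(A_0)>0$.

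After $\lceil\log_2(2R+2)\rceil$ bisections we have $v(A_{w^-})\ge0>v(A_{w^+})$ with $w^+-w^-\le\varepsilon$. A solution $\hat x$ of $(A_{w^+})$ has $H(\hat x)<(R+1)w^+\le R+1$, so it is feasible. Moreover,

$$f(\hat x)\le H(\hat x)<(R+1)w^-+\tfrac12\le\min_XH+\tfrac12<v(P)+1.$$

Hence $\hat x$ is optimal. □

## 4. Polynomial Lagrangian method of degree p

Fix an integer $p\ge2$ and set

$$q=\min\big\{\max\{1,\lfloor p/(2kr_0)\rfloor\},\ \lceil\log_4R\rceil\big\},\qquad M=4^q,\qquad T=\lceil\log_MR\rceil.$$

Let $\mathcal Q$ be the family of Lemma 2.2. The feasible set is covered by the $K=T^m$ *cells*

$$F_c=\{x\in F\mid M^{c_j}\le s_j(x)\le M^{c_j+1},\ j=1,\dots,m\},\qquad c\in\{0,\dots,T-1\}^m.$$

A separate bisection in each cell would lose a factor of order $q$. The next lemma lets the cells share the work. A bound of this order for unary predicates is due to Gao et al. (1993). We prove the version for threshold questions by a variant of a folklore stack argument.

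LEMMA 4.1. *Consider a game with an integer $u$, initially $M$, and an integer $l_c$ for each cell, initially $0$. A question is a pair $(c,i)$ with $i$ an integer and $l_c<i<u$. The answer "yes" sets $u:=i$, and the answer "no" sets $l_c:=i$. Whatever the answers are, $3K+2\log_2M$ questions suffice to reach $u-l_c\le1$ for all $c$.*

*Proof.* Call $u-l_c$ the gap of $c$. Gaps never increase. Put the cells in a list, all with label $0$. While the list is nonempty, let $c$ be its first cell, $e$ its last cell (possibly $e=c$), and $j$ the label of $e$. Play the following round.

(a) If the gap of $e$ is at most $1$, delete $e$ and end the round.

(b) If $l_c<l_e$, ask $(c,l_e)$. After "yes", the gap of $e$ is $0$; delete $e$ and end the round.

(c) Now $l_c\ge l_e$. If the gap of $c$ is at least $2$, ask $(c,\lfloor(l_c+u)/2\rfloor)$. Move $c$ to the end of the list and give it label $j+1$.

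Consecutive labels in the list always increase by $0$ or $1$. Also, a cell with label $j$ has gap at most $M/2^j$. Indeed, on entering (c) the gap of $e$ lies in $[2,M/2^j]$, and the gap of $c$ is no larger. So $j+1\le\log_2M$, and the new gap of $c$ is at most $M/2^{j+1}$.

The last label in the list rises by one in (c), and it falls by at most one at each of the $K$ deletions. Hence at most $K+\log_2M$ rounds reach (c). Each of these uses at most two questions, and each of the other $K$ rounds uses at most one. □

**Polynomial Lagrangian Method (PLM)**

*Step 1.* Set $a=0$ and $\delta=R+1$. There is no incumbent.

*Step 2.* If $\delta\le1$, stop. Return the incumbent, or report $F=\emptyset$ if there is none.

*Step 3.* Set $\eta=\delta/M$ and play a new game as in Lemma 4.1. To answer the question $(c,i)$, solve for each $Q\in\mathcal Q$

$$\min_{x\in X}\ Q\Big(i+1-\frac{f(x)-a}{\eta},\ \frac{s_1(x)}{M^{c_1}},\dots,\frac{s_m(x)}{M^{c_m}}\Big).\tag{4.1}$$

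If some minimum is negative, answer "yes" and make its minimizer the incumbent. Otherwise answer "no".

*Step 4.* With the final value of $u$, set $a:=a+(u-1)\eta$ and $\delta:=2\eta$. Go to Step 2.

THEOREM 4.1. *Under Assumption 1 and for every integer $p\ge2$, algorithm (PLM) solves $(P)$ with at most*

$$|\mathcal Q|\,(3T^m+4q)\Big\lceil\frac{\ln(R+1)}{\ln(M/2)}\Big\rceil\le C_m\Big[\Big(1+\frac Lp\Big)^{m+1}+L\Big]$$

*relaxations of degree at most $p$. If $p\ge2kr_0\lceil\log_4R\rceil$, the number is $O(L)$ with an absolute constant.*

*Proof.* We claim that two statements hold at each visit to Step 2:

(i) $f>a$ on $F$;

(ii) either the incumbent $\hat x$ is feasible with $f(\hat x)<a+\delta$, or there is no incumbent and $a+\delta\ge R+1$.

They hold at the start. Assume them and consider Step 3. By Lemma 2.2(i), the answer "yes" to $(c,i)$ supplies a feasible point with $f<a+(i+1)\eta$. If some $x\in F_c$ has $f(x)\le a+i\eta$, then by (i) its argument in (4.1) lies in $[1,M]^k$, and the answer is "yes" by Lemma 2.2(ii). Thus $f>a+l_c\eta$ on $F_c$ throughout the game.

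At the end of the game $l_c\ge u-1$ for all $c$, so (i) holds for the new $a$. The new value of $a+\delta$ is the old $a+(u+1)\eta$. If $u<M$, the last "yes" gives (ii). If $u=M$, the incumbent is unchanged and $a+\delta$ has increased, so (ii) persists.

At termination $\delta\le1$. An incumbent satisfies $f(\hat x)<a+1<v(P)+1$ and is therefore optimal. If there is none, then $a\ge R$, and (i) forces $F=\emptyset$.

Each game divides $\delta$ by $M/2$, which gives the stated count. We have $q\ge c_m\min\{p,L\}$, $q=O(L)$ and $\ln(M/2)\ge q\ln2$. So both $T$ and the number of games are at most $C_m(1+L/p)$, and $q$ times the number of games is $O(L)$. Under the last hypothesis of the theorem, $|\mathcal Q|=T=1$. □

COROLLARY 4.1. *Whether a given $\hat x\in F$ is optimal can be decided with $|\mathcal Q|T^{m+1}\le C_m(1+L/p)^{m+1}$ relaxations of degree at most $p$, all chosen in advance.*

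*Proof.* Put $s_0(x)=f(\hat x)-f(x)$. Minimize $Q(s_0/M^{c_0},\dots,s_m/M^{c_m})$ over $X$ for all $Q\in\mathcal Q$ and $c\in\{0,\dots,T-1\}^k$. A negative minimum yields a better feasible point. Conversely, if $\hat x$ is not optimal, then an optimal point has $s_0,\dots,s_m\in[1,R]$, so some minimum is negative. □

## 5. Optimality of the method

We bound the part of the slack space, measured in logarithmic coordinates, that one relaxation can exclude. Let $Q(y)=\sum_\alpha q_\alpha y^\alpha$ be a nonzero real Laurent polynomial in $k$ variables. Its Newton polytope $\Delta(Q)$ is the convex hull of its exponents $\alpha\in\mathbb Z^k$. For $u\in\mathbb R^k$ and $\sigma\in\{\pm1\}^k$, write $\sigma e^u=(\sigma_ie^{u_i})_i$, and let $\mathbf 1=(1,\dots,1)$. Define

$$U(Q)=\{u\in\mathbb R^k\mid Q(e^u)<0,\ \ Q(\sigma e^u)>0\text{ for all }\sigma\ne\mathbf 1\}.$$

In this section $c$ and $C$ denote positive constants that depend only on $k$.

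Given a basis $a^1,\dots,a^k$ of $\mathbb Z^k$, we may use the coordinates $a^i\cdot\alpha$ for exponents and expand $u$ in this basis. This preserves $\alpha\cdot u$ and all volumes. It permutes the sign vectors and fixes $\mathbf 1$, since the basis remains a basis modulo $2$. Hence it preserves the definition of $U(Q)$.

We use three published results.

- John (1948): every convex body $\Gamma\subset\mathbb R^k$ satisfies $z+E\subseteq\Gamma\subseteq z+kE$ for some point $z$ and some ellipsoid $E$ centred at $0$.
- Hermite's reduction theorem (see Lenstra et al. (1982)): every full-rank lattice in a $k$-dimensional Euclidean space has a basis whose product of lengths is at most $C$ times the determinant.
- Passare and Rullgård (2004): for $k=2$, the amoeba $\{(\ln|z_1|,\ln|z_2|)\mid Q(z)=0,\ z\in(\mathbb C\setminus\{0\})^2\}$ has area at most $\pi^2\operatorname{vol}\Delta(Q)$.

Amoebas of hypersurfaces generally have infinite volume for $k\ge3$, so higher dimensions need a different argument.

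For a convex body $\Gamma$, define the norm $\|\xi\|_\Gamma=\max_{\alpha,\beta\in\Gamma}\xi\cdot(\alpha-\beta)$. Let $w(\Gamma)$ be the least norm of a nonzero integer vector. Let $W(\Gamma)$ be the least $t$ such that $\mathbb Z^k$ has a basis of vectors of norm at most $t$. Both quantities are monotone in $\Gamma$, invariant under translation, and homogeneous under dilation. The next two lemmas are standard estimates.

LEMMA 5.1. *There is a basis $a^1,\dots,a^k$ of $\mathbb Z^k$ whose norms $w_i=\|a^i\|_\Gamma$ are nondecreasing and satisfy*

$$\Big\|\sum_i\xi_ia^i\Big\|_\Gamma\ge c\max_iw_i|\xi_i|\ \ (\xi\in\mathbb R^k),\qquad w_k\le CW(\Gamma),\qquad\operatorname{vol}\Gamma\ge c\,w_1\cdots w_k.$$

*Proof.* By John's theorem, $\|\cdot\|_\Gamma$ is within a factor $k$ of a Euclidean norm. Take Hermite's basis for that norm and order it. By Hadamard's inequality, the distance from each basis vector to the span of the others is at least $c$ times its length. This gives the first inequality.

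Every basis of $\mathbb Z^k$ contains a vector with $|\xi_k|\ge1$, which gives the second. The norm $\|\cdot\|_\Gamma$ is the support function of $\Gamma-\Gamma$. So, in the coordinates $a^i\cdot\alpha$, this set contains the points $\pm cw_i$ on the $i$-th axis. Since $\operatorname{vol}(\Gamma-\Gamma)\le(2k)^k\operatorname{vol}\Gamma$ by John's theorem, the third inequality follows. □

LEMMA 5.2. *Let $Z$ be a polynomial of degree at most $d$ in each of $k$ variables, with a coefficient of modulus at least $1$. If $0<\gamma\le1$, then $|Z|\ge(\gamma/5)^{kd}$ on $[1,3]^k$ outside a set of volume at most $2^kkd\gamma$.*

*Proof.* In one variable, write $Z(y)=z_0\prod_j(y-z_j)$. Every coefficient has modulus at most $|z_0|\prod_j(1+|z_j|)$. Outside a set of length $2d\gamma$ we have $|y-z_j|\ge\gamma$ for all $j$, and then

$$1+|z_j|\le4+|y-z_j|\le5|y-z_j|/\gamma.$$

So $|Z(y)|$ is at least $(\gamma/5)^d$ times the largest modulus of a coefficient.

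In $k$ variables, substitute one variable at a time. Outside a set of length $2d\gamma$, each substitution leaves a coefficient whose modulus is at least $(\gamma/5)^d$ times the previous largest. Fubini's theorem completes the proof. □

LEMMA 5.3. *Let $k\ge2$ and $u\in U(Q)$, let $a\in\mathbb Z^k$ have coprime entries, and let $j\in\mathbb Z$. Then some $\sigma$ satisfies*

$$|Q(\sigma e^u)|\le2\sum_{a\cdot\alpha\ne j}|q_\alpha|e^{\alpha\cdot u}.$$

*In particular, $U(Q)=\emptyset$ if $\operatorname{vol}\Delta(Q)=0$.*

*Proof.* Let $\tau=((-1)^{a_i})_i$, so that $\tau\ne\mathbf 1$. In $Q(\tau\sigma e^u)-(-1)^jQ(\sigma e^u)$, the terms with $a\cdot\alpha=j$ cancel. Its modulus is therefore at most the right-hand side above.

Take $\sigma=\mathbf 1$ if $j$ is even, and $\sigma\notin\{\mathbf 1,\tau\}$ if $j$ is odd. Then $Q(\tau\sigma e^u)$ and $-(-1)^jQ(\sigma e^u)$ are both positive, which proves the inequality. If all exponents lie in a hyperplane, we get $Q(\sigma e^u)=0$, contrary to $u\in U(Q)$. □

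THEOREM 5.1. *For every $k\ge2$ and every nonzero real Laurent polynomial $Q$ in $k$ variables,*

$$\operatorname{vol}U(Q)\le C\operatorname{vol}\Delta(Q).$$

*Proof.* First let $k=2$. Suppose that $u\in U(Q)$ and that $Q$ has no zero with $|z_i|=e^{u_i}$, $i=1,2$. The winding number $j$ of $\vartheta\mapsto Q(e^{u_1+\mathrm i\vartheta},z_2)$ is then the same for all $z_2$ with $|z_2|=e^{u_2}$. For real $z_2$, conjugation shows that the argument changes by $\pi j$ over $0\le\vartheta\le\pi$. Thus $Q(-e^{u_1},z_2)/Q(e^{u_1},z_2)$ has sign $(-1)^j$ for both $z_2=\pm e^{u_2}$. This contradicts $u\in U(Q)$. So $U(Q)$ lies in the amoeba, and the theorem of Passare and Rullgård applies.

Now let $k\ge3$ and assume the result for $k-1$. By Lemma 5.3, we may assume that $\Delta=\Delta(Q)$ has positive volume. Volumes of subsets of $U(Q)$ below are outer measures.

*(a) Choice of scale.* Let $\nu(u)=\max_\alpha(\ln|q_\alpha|+\alpha\cdot u)$, attained at an exponent $\alpha_u$. Let $\varphi$ be the least concave function on $\Delta$ with $\varphi(\alpha)\ge\ln|q_\alpha|$ at all exponents. The function

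$$t_u(\alpha)=\nu(u)-\varphi(\alpha)-\alpha\cdot u$$

is continuous, convex and nonnegative on $\Delta$, and it vanishes at $\alpha_u$. For $h>0$, the set $\Gamma(u,h)=\{\alpha\in\Delta\mid t_u(\alpha)\le h\}$ is a convex body. Convexity gives

$$\Gamma(u,\lambda h)\subseteq\alpha_u+\lambda(\Gamma(u,h)-\alpha_u),\qquad\lambda\ge1.\tag{5.1}$$

Let $h(u)$ be the least $h\in\{1,2,4,\dots\}$ such that

$$w(\Gamma(u,h))\ge1/2\quad\text{and}\quad W(\Gamma(u,h))\le h^{3/4}.\tag{5.2}$$

It exists because $\Gamma(u,h)=\Delta$ for large $h$, and $w(\Delta)\ge1$. Put $U_h=\{u\in U(Q)\mid h(u)=h\}$. Since $h$ runs over powers of $2$, it suffices to prove

$$\operatorname{vol}U_h\le Ch^{-1/2}\operatorname{vol}\Delta.\tag{5.3}$$

Fix $h$ and let $u\in U_h$. Lemma 5.1 gives $\operatorname{vol}\Gamma(u,h)\ge c$. By (5.1) and (5.2), the body $\Gamma(u,(j+1)h)$ contains at most $(3jh)^k$ integer points for $j\ge1$. Since $|q_\alpha|e^{\alpha\cdot u}\le e^{\nu(u)-t_u(\alpha)}$,

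$$\sum_{\alpha\notin\Gamma(u,h)}|q_\alpha|e^{\alpha\cdot u}\le e^{\nu(u)}\sum_{j\ge1}(3jh)^ke^{-jh}\le\kappa e^{\nu(u)},\qquad\kappa:=Ce^{-h/2}.\tag{5.4}$$

*(b) Covering.* This step follows the idea of the cap coverings of Bárány and Larman (1988). For $u\in U_h$, choose an ellipsoid with $z_u+E_u\subseteq\Gamma(u,h)\subseteq z_u+kE_u$. The sets $z_u+E_u/2$ lie in $\Delta$ and have volume at least $c$. So there is a finite maximal set $J\subseteq U_h$ for which they are disjoint, and

$$\sum_{v\in J}\operatorname{vol}\Gamma(v,h)\le(2k)^k\operatorname{vol}\Delta.\tag{5.5}$$

Attach each $u\in U_h$ to some $v\in J$ such that $z_u+E_u/2$ and $z_v+E_v/2$ share a point $\beta$.

The function $\ell=t_u-t_v$ is affine with gradient $v-u$, and $|\ell(\beta)|\le h$. Moreover, $\ell\ge-h$ on $\Gamma(v,h)$, which contains $\beta+E_v/2$. Hence $|\xi\cdot(u-v)|\le4h$ for all $\xi\in E_v$. The same holds with $u$ and $v$ exchanged, so

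$$\|u-v\|_{\Gamma(v,h)}\le8kh,\qquad\|u-v\|_{\Gamma(u,h)}\le8kh.\tag{5.6}$$

On $\Gamma(u,h)$ we therefore have $|\ell|\le(8k+1)h$. Since $t_v=t_u-\ell$,

$$\Gamma(u,h)\subseteq\Gamma(v,\lambda h),\qquad\lambda:=8k+2.\tag{5.7}$$

Fix $v\in J$, and let $V$ be the set of points attached to it. By (5.5), inequality (5.3) will follow from

$$\operatorname{vol}V\le Ch^{-1/2}\operatorname{vol}\Gamma(v,h).\tag{5.8}$$

Pass to the coordinates that Lemma 5.1 gives for $\Gamma(v,h)$. By (5.2) and (5.6),

$$1/2\le w_1\le\dots\le w_k\le Ch^{3/4},\qquad|u_i-v_i|\le Ch/w_i\quad(u\in V).\tag{5.9}$$

Thus $V$ lies in a cube of side $Ch$. This proves (5.8) for bounded $h$, so we may assume $h\ge h_0$, where $h_0\ge2$ is large in terms of $k$.

Let $Q_v$ be the sum of the terms of $Q$ with exponents in $\Gamma(v,\lambda h)$. By (5.1), these exponents lie in a box with sides $\lambda w_i$. By (5.4) and (5.7),

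$$|Q(\sigma e^u)-Q_v(\sigma e^u)|\le\kappa e^{\nu(u)}\qquad\text{for all }u\in V\text{ and all }\sigma.\tag{5.10}$$

Let $V'$ consist of the $u\in V$ with $|Q_v(\sigma e^u)|\le3\kappa e^{\nu(u)}$ for some $\sigma$, and let $V''=V\setminus V'$.

*(c) The set $V'$.* Cover $V$ by at most $Ch^k$ cubes $u^0+[0,1]^k$. Fix a cube and a sign vector $\sigma$, and put $y=e^{u-u^0}\in[1,3]^k$. We can write $Q_v(\sigma e^u)=\chi(y)Z(y)$, where $\chi$ is a Laurent monomial with positive coefficient and $Z$ is a polynomial whose largest coefficient has modulus $1$. The degree of $Z$ in each variable is at most $d=\lceil\lambda w_k\rceil\le Ch^{3/4}$.

For $u\in V$, the exponent $\alpha_u$ occurs in $Q_v$ by (5.7), so $e^{\nu(u)}\le3^{kd}\chi(y)$. The inequality defining $V'$ then implies $|Z(y)|\le3^{kd+1}\kappa$. Take $\gamma=h^{-k-2}$. For $h\ge h_0$,

$$3^{-kd-1}(\gamma/5)^{kd}\ge\exp(-Ch^{3/4}\ln h)>\kappa.$$

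So $y$ lies in the exceptional set of Lemma 5.2, which has volume at most $Ch^{-k-1}$. Passing from $y$ to $u$ does not increase volume. Summing over cubes and signs gives

$$\operatorname{vol}V'\le C/h\le Ch^{-1/2}\operatorname{vol}\Gamma(v,h).$$

*(d) The set $V''$.* Suppose that $V''$ is nonempty, and let $u\in V''$. By (5.10), we have $u\in U(Q_v)$ and $|Q(\sigma e^u)|>2\kappa e^{\nu(u)}$ for all $\sigma$.

If $w(\Gamma(u,h))<1$, all integer points of $\Gamma(u,h)$ lie in one hyperplane $a\cdot\alpha=j$, where $a$ has coprime entries. Lemma 5.3 and (5.4) rule this out. Thus $w(\Gamma(u,h))\ge1$, and (5.1) gives $w(\Gamma(u,h/2))\ge1/2$.

By the minimality of $h(u)$, the second condition in (5.2) must fail at $h/2$. Together with (5.7), this gives

$$(h/2)^{3/4}<W(\Gamma(u,h/2))\le W(\Gamma(v,\lambda h))\le\lambda w_k.\tag{5.11}$$

For fixed $u_k$, a nonempty slice of $U(Q_v)$ lies in $U(Q_v(\cdot,e^{u_k}))$. By the induction hypothesis, it has $(k-1)$-dimensional volume at most $Cw_1\cdots w_{k-1}$. Integrate over the range of $u_k$ given by (5.9). Using (5.11) and Lemma 5.1, we obtain

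$$\operatorname{vol}V''\le\frac{Ch}{w_k^2}\,w_1\cdots w_k\le Ch^{-1/2}\operatorname{vol}\Gamma(v,h).$$

This proves (5.8) and the theorem. □

THEOREM 5.2. *Let $m\ge1$, $p\ge2$ and $R\ge2$. A dual search of degree $p$ that solves every problem satisfying Assumption 1 uses at least $c_m(1+L/p)^{m+1}$ relaxations on some problem with integer data and linear $f$ and $g$. The same bound holds for deciding whether a given feasible point is optimal.*

*Proof.* Let $b_1=\dots=b_m=b=\lfloor R/2\rfloor$, $f(x)=x_0$ and $g_i(x)=x_i$, and take

$$X_0=\{1,\dots,2b\}^k\setminus\{1,\dots,b\}^k.$$

The optimal value is $b+1$. For the decision problem, give the algorithm an optimal point. Suppose that on $X_0$ it uses the polynomials $Q_1,\dots,Q_N$, with minima $\mu_1,\dots,\mu_N$.

Each $z\in\{1,\dots,b\}^k$ must satisfy $Q_j(z)<\mu_j$ for some $j$. Otherwise the same answers are valid for $X_0\cup\{z\}$, where the output is wrong because $z$ is feasible and $f(z)\le b$. In particular $N\ge1$. It remains to prove $N\ge c(L/p)^k$ for large $R$.

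Put $\tilde Q_j(y)=Q_j((b+\frac12)\mathbf 1-y)-\mu_j$, and discard any zero polynomials. For each point $\hat y\in(0,b)^k\cap(\mathbb Z+\frac12)^k$, there is a $j$ such that

$$\tilde Q_j(\hat y)<0\le\tilde Q_j(\sigma\hat y)\qquad\text{for all }\sigma\ne\mathbf 1.\tag{5.12}$$

Let $a=\lceil\sqrt b\,\rceil$ and $\Lambda=\ln(b/a)$. For large $R$ we have $L/3\le\Lambda\le\ln a$. Give $[a,b)^k$ the measure $\prod_idy_i/y_i$, whose total mass is $\Lambda^k$. For $y$ in this box, let $\hat y_i=\lfloor y_i\rfloor+\frac12$. Call $y$ *bad for $j$* if, for some $\sigma$, exactly one of $\tilde Q_j(\sigma y)$ and $\tilde Q_j(\sigma\hat y)$ is negative.

For a bad $y$, pass from $y$ to $\hat y$ one coordinate at a time. At some coordinate $i$, a univariate polynomial of degree at most $p$ is negative at exactly one of $y_i$ and $\hat y_i$. It is thus nonzero and has a root within $1/2$ of $y_i$. This polynomial is determined by $j$, $\sigma$, $i$ and the other coordinates of $y$. When these are fixed, $y_i$ is confined to a set of length at most $p$. The points bad for $j$ therefore have measure at most

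$$2^kk\,(p/a)\Lambda^{k-1}\le Cp.$$

By (5.12), almost every $y$ that is bad for no $j$ has $(\ln y_i)_i\in U(\tilde Q_j)$ for some $j$. Since $\Delta(\tilde Q_j)\subseteq[0,p]^k$, Theorem 5.1 yields $\Lambda^k\le N(Cp^k+Cp)$. Hence $N\ge c(L/p)^k$. □

Theorems 4.1 and 5.2 together prove (1.3).

## 6. Applications

PROBLEM 1. Let $X=\{0,1\}^n$, and let $f$ and $g$ be affine with integer data, shifted so that they are positive. For $p=2$, every relaxation (4.1) is an unconstrained convex quadratic 0-1 problem in the original $n$ variables. For fixed $m$, Theorem 4.1 solves $(P)$ exactly with $O(\ln^{m+1}R)$ such problems and no slack variables. For the knapsack problem the number is $O(\ln^2R)$.

The unbalanced penalization of Montañez-Barrera et al. (2022) also avoids slack variables. It uses one quadratic problem with tuned coefficients, and it can miss the optimum.

PROBLEM 2. Fix $k\ge2$ and let $0<\epsilon\le1/2$. Eisenbrand et al. (2011) asked how many ellipsoids contained in $[-1,1]^k$ are needed to cover $[-1+\epsilon,1-\epsilon]^k$. They proved the upper bound $O(\ln^k(1/\epsilon))$ and, for axis-parallel ellipsoids, the lower bound $\Omega(\ln^{k-1}(1/\epsilon))$.

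More generally, let $N$ sets $\{Q_j\le0\}$ with $\deg Q_j\le p$ form such a covering. Translate the large cube to $[0,2]^k$. The sets $U(Q_j)$ then cover $[\ln\epsilon,0]^k$ up to a null set, and Theorem 5.1 gives

$$N\ge c\,\big(\ln(1/\epsilon)/p\big)^k.$$

In particular, their upper bound has the right order in $\epsilon$ for arbitrary ellipsoids.

## 7. Conclusions

The large exponent in the p-th power Lagrangian method comes from the restriction to powers. Under Assumption 1 and for fixed $m$, polylogarithmic degree suffices for a one-dimensional search with $O(\ln R)$ steps. Every degree $p\ge2$ suffices when the polynomials are chosen adaptively. The least number of relaxations has order $(\ln R/p)^{m+1}$ for $2\le p\le(\ln R)^{m/(m+1)}$. The number needed to verify optimality is determined up to constants for all $p\ge2$.

These results count relaxations, each of which is still an integer program over $X$. The lower bound does not apply to methods that use further structure of $X$. We have not determined the best dependence of the constants on $m$, nor how far the term $L$ in (1.3) can be reduced when $p>L^{m/(m+1)}$.
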